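\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{A Constant-Factor Truthful-in-Expectation Mechanism for\\ Multi-Path Geo-Location Advertising with Arbitrary Ad Fatigue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile geo-location advertising, a user follows one of several possible paths, the value of an ad depends on where it is shown, and each ad makes the user less receptive to the next ones. Gatti, Rocco, Ceppi and Gerding (2014) gave a polynomial-time truthful mechanism whose welfare guarantee is inversely proportional to the number of paths and vanishes when fatigue is slow. We remove both dependencies. For every explicitly given tree of paths and every publicly known non-increasing attention curve, we design a polynomial-time randomized mechanism that is truthful in expectation and obtains at least $1/14$ of the optimal welfare. The ratio rises to $1/2$ when every ad reduces attention by the same factor. When the continuation probabilities are non-increasing, a deterministic truthful mechanism removes the dependence on the number of paths alone. Finally, a constant loss is unavoidable in general: approximating the optimal plan within $19/20+\varepsilon$ is NP-hard, even without fatigue.
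\end{abstract}

\section{Introduction}

An ad sent to a mobile device is worth more when its recipient is close to the advertised shop. The platform that sends it does not know where the user will go next, and it knows that sending an ad now lowers the effect of those sent later. Gatti et al.~\cite{GRCG} turned these observations into a mechanism design problem. The possible paths of the user form a tree, an advertising plan assigns ads to its nodes, and no ad may be sent twice along a path. An ad that follows $c$ others is discounted by $\Lambda_c=\lambda_1\cdots\lambda_c$, where the $\lambda_i\in[0,1]$ are continuation probabilities.

For a tree with a set $P_v$ of paths and a fixed integer $\overline m$, their main approximation result is a deterministic truthful mechanism, running in polynomial time, with stated ratio
\begin{equation}\label{eq:old}
\frac{1-\Lambda_{\overline m-1}}{|P_v|}.
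\end{equation}
This ratio tends to zero as the number of paths grows, and also as the $\lambda_i$ approach one. In addition, it needs an assumption such as $\lambda_1\ge\lambda_2\ge\cdots$ (see Example~\ref{ex:cap}). They left open both the hardness of the allocation problem and the design of better approximations.

Most related work concerns a single sequence of slots. This is so for the cascade model of sponsored search~\cite{AFMP,KM,FG} and for advertising in a stream, which is essentially the single-path problem with equal $\lambda_i$. For streams, Ieong et al.~\cite{IMV} give an approximation scheme and an incentive compatible mechanism, and Zhang et al.~\cite{ZSG} give a fast greedy $1/2$-approximation. More recently, Jiang et al.~\cite{JGC} and Liu et al.~\cite{Liu} obtained truthful-in-expectation $1/2$-approximations for cascades whose click probabilities depend on the ad--slot pair. Brubach et al.~\cite{BGMS} allow arbitrary patience distributions when ranking products, which have no location-dependent values. On a tree without fatigue, the problem is a multi-stage stochastic matching. There, running the online rounding scheme of Naor et al.~\cite{NSW} down the tree on the natural linear relaxation gives ratio $0.652$, which is better than our ratios in that special case. To our knowledge, no constant ratio was known for trees with arbitrary fatigue, even ignoring incentives.

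We obtain such a ratio. Our main result, Theorem~\ref{thm:main}, is a polynomial-time mechanism that is truthful in expectation and achieves $1/14$ of the optimal welfare for every tree and every choice of the $\lambda_i$. The algorithm groups the values $\Lambda_c$ into geometric levels and rests on two ideas. First, we let an ad be reused in different levels. This decouples the levels, and it costs only a constant factor because the repetitions, shown on their own, would receive much more attention. Second, we round each level in a way that loses a constant factor on its own ads but nothing on the value of the later levels, so the losses do not compound.

Truthfulness in expectation is weaker than the deterministic guarantee of~\cite{GRCG}. We therefore also give a deterministic truthful mechanism, which has ratio $1-\Lambda_{\overline m}$ on every tree when the $\lambda_i$ are non-increasing. For equal $\lambda_i$ we achieve ratio $1/2$, truthfully in expectation. We also show that the general problem has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

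\section{Problem Statement}

We use the model of~\cite{GRCG}.

\textbf{User mobility model}. The paths of the user form an explicitly given tree with node set $N$ and root $n_1$. The user reaches node $n$ with probability $\alpha_n>0$. We write $m\prec n$ when $m$ is a proper ancestor of $n$, and $m\preceq n$ when equality is allowed. We denote by $ch(n)$ the children of $n$, by $T_n$ the subtree rooted at $n$, and by $[n,n']$ the segment $\{m:n\preceq m\preceq n'\}$.

\textbf{Advertising model}. Each advertiser $a\in A$ has one ad and a reward $r_a\ge0$ per visit to its shop. The ad has quality $q_{a,n}\in[0,1]$ at node $n$. A \emph{plan} is a map $\theta:N\to A\cup\{a_\emptyset\}$, where $a_\emptyset$ stands for no ad, such that no $a\in A$ is assigned to two nodes $m\prec n$. We set $w_{a,n}=\alpha_nq_{a,n}r_a$. Every non-negative matrix $w$ arises in this way, by taking a large common reward.

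\textbf{User attention model}. Let $c(\theta,n)\in C=\{0,\dots,|N|-1\}$ be the number of ads that $\theta$ shows at proper ancestors of $n$. The numbers $1=\Lambda_0\ge\Lambda_1\ge\dots\ge0$ are otherwise arbitrary. The \emph{attention vector} $e(\theta)\in\mathbb R^{A\times N}$ has entry $\Lambda_{c(\theta,n)}$ at $(a,n)$ if $\theta(n)=a$, and zero otherwise. The visit through rate of $a$ and the social welfare are
\[
VTR_a(\theta)=\sum_n\alpha_nq_{a,n}e(\theta)_{a,n},\qquad SW(\theta)=w\cdot e(\theta).
\]
We write $OPT=\max_\theta SW(\theta)$. Deleting an ad from a node never lowers the attention given to the remaining ones.

\textbf{Mechanism design problem}. The rewards are private and all other data are public. The reports $\hat r_a$ define a matrix $\hat w$, from which the mechanism computes a lottery over plans and transfers $t_a$. It is \emph{truthful in expectation} if reporting $r_a$ maximizes $r_a\mathbb E[VTR_a]-t_a$, whatever the others report. For a deterministic mechanism this is dominant strategy incentive compatibility (DSIC). We also require individual rationality (IR) and weak budget balance (WBB): truthful advertisers have non-negative utility, and transfers are non-negative. A mechanism has \emph{ratio} $\rho$ if its expected welfare under truthful reports is at least $\rho\cdot OPT$. All data are rational, and running times refer to their binary length. Our mechanisms compute an explicit lottery in deterministic polynomial time.

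\section{Restricted-Fatigue Case}

We begin with the limits of exact optimization and with two mechanisms whose guarantees depend on the form of the fatigue. The last result of the section is also used in the general case.

\subsection{Efficient Mechanism}

\textbf{Complexity issues}. Hardness results for two-stage stochastic matching go back at least to Katriel et al.~\cite{KKU}. The following reduction applies directly to our model. We use H\aa stad's theorem~\cite{Has}: for every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which at most a fraction $7/8+\varepsilon$ of the clauses can be satisfied.

\begin{proposition}\label{pr:hard}
On trees with $\lambda_i=\lambda$ for all $i$, finding an optimal plan is NP-hard for every fixed rational $\lambda\in(0,1]$. For $\lambda=1$ and every $\varepsilon>0$, approximating $OPT$ within $19/20+\varepsilon$ is NP-hard.
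\end{proposition}

\begin{proof}
Take a formula with $\nu$ variables and $M$ clauses, and create one ad per literal. The tree is a chain of $\nu$ variable nodes, the last of which has one leaf child per clause, reached with probability $1/M$. At the $i$-th variable node, both literals of variable $i$ have value $\omega_i$. At a leaf, the literals of its clause have value $1/M$. All other values are zero, and we may assume that no ad is shown where its value is zero. If every variable node is filled, the literals \emph{not} shown on the chain form a truth assignment, and a leaf can be filled exactly when its clause is satisfied.

For the first claim, let $\omega_i=1$. A plan that fills $k$ variable nodes has welfare at most $\sum_{i=0}^k\lambda^i$, with equality only if it fills every leaf. Hence $OPT=\sum_{i=0}^{\nu}\lambda^i$ exactly when the formula is satisfiable.

For the second, let $\omega_i=d_i/(2M)$, where $d_i$ is the number of occurrences of variable $i$. If the $i$-th variable node is empty, show there the literal with fewer occurrences and delete it from the leaves. This gains $\omega_i$ and loses at most $\omega_i$. So some optimal plan fills the chain, and $OPT$ equals $3/2$ plus the largest satisfiable fraction of clauses. It is thus NP-hard to distinguish $OPT=20/8$ from $OPT\le19/8+\varepsilon$.
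\end{proof}

The bound also applies to explicit lotteries, since one can select the best plan in the support.

\textbf{Allocation function algorithm in a restricted domain}. Exact optimization becomes easy if we allow at most $\overline m$ ads \emph{on each path}, for a fixed $\overline m\ge1$. Let $\Pi(n,S)$ be the best welfare obtainable in $T_n$ when $S$ is the set of ads shown above $n$. Then $\Pi(n,S)=0$ if $|S|=\overline m$, and otherwise
\[
\Pi(n,S)=\max\Big\{\sum_{n'\in ch(n)}\Pi(n',S),\ \max_{a\notin S}\Big(\Lambda_{|S|}w_{a,n}+\sum_{n'\in ch(n)}\Pi(n',S\cup\{a\})\Big)\Big\}.
\]
Let $f_D$ be the algorithm that returns a plan attaining $\Pi(n_1,\emptyset)$. It uses $O(|N||A|^{\overline m})$ arithmetic operations.

\subsection{Approximate Mechanisms}

Let $\delta_{\overline m}=\max\{\lambda_{c+1}\cdots\lambda_{c+\overline m}:0\le c<|N|-\overline m\}$, where an empty maximum is zero. The next proof is the truncation argument of~\cite{GRCG}, applied to all paths at once.

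\begin{proposition}\label{pr:det}
On every tree, $f_D$ has welfare at least $(1-\delta_{\overline m})\,OPT$. If the $\lambda_i$ are non-increasing, this is at least $(1-\Lambda_{\overline m})\,OPT$.
\end{proposition}

\begin{proof}
Split an optimal plan $\theta$ into the ads at nodes with $c(\theta,n)<\overline m$ and the rest. The rest is a plan by itself, in which every count has dropped by exactly $\overline m$. Since $\Lambda_{c+\overline m}\le\delta_{\overline m}\Lambda_c$, it contributes at most $\delta_{\overline m}OPT$ to $SW(\theta)$. The first part contributes the remainder and is among the plans considered by $f_D$. For non-increasing $\lambda_i$ we have $\delta_{\overline m}\le\Lambda_{\overline m}$.
\end{proof}

The polynomial-time algorithm of~\cite{GRCG} shows at most $\overline m$ ads in total, so $f_D$ is at least as good on every instance. However, no fixed cap gives a constant ratio in general.

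\begin{example}\label{ex:cap}
Take a single path with $|N|=|A|=k$ and all $w_{a,n}=1$. Let $\lambda_1=1/2$ and $\lambda_i=1$ for $i\ge2$. Then $OPT=(k+1)/2$, while $\overline m$ ads yield $(\overline m+1)/2$. For fixed $\overline m\ge2$ the ratio tends to zero, although \eqref{eq:old} equals $1/2$. The argument behind \eqref{eq:old} uses $\Lambda_{c+c'}\le\Lambda_c\Lambda_{c'}$, which fails here.
\end{example}

To go further we optimize over fractional attention vectors. A \emph{range} is a set $Y\subseteq\mathbb R_{\ge0}^{A\times N}$ that depends only on $A$, the tree and the $\lambda_i$. We call it \emph{implementable} if a deterministic polynomial-time algorithm, given any rational $w\ge0$, returns a rational point $y(w)$ and a plan $\theta$ such that
\[
y(w)\in\arg\max_{y\in Y}w\cdot y\qquad\text{and}\qquad w\cdot e(\theta)\ge w\cdot y(w).
\]
The \emph{ratio} of $Y$ is at least $\rho$ if $w\cdot y(w)\ge\rho\cdot OPT$ for all $w\ge0$.

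The following result adapts the backward greedy algorithm of Zhang et al.~\cite{ZSG} from a path to a tree, and compares it with a linear relaxation.

\begin{proposition}\label{pr:half}
If $\lambda_i=\lambda\in[0,1]$ for all $i$, there is an implementable range with ratio $1/2$.
\end{proposition}

\begin{proof}
Write $y_n=\sum_ay_{a,n}$. Let $Q$ be the polytope of all $y\ge0$ such that, for all $a$ and $m$,
\[
\sum_{n\preceq m}y_{a,n}\le1,\qquad y_m+(1-\lambda)\sum_{n\prec m}y_n\le1.
\]
Every $e(\theta)$ lies in $Q$, because $\lambda^c+(1-\lambda)\sum_{i<c}\lambda^i=1$. So $Y=\frac12Q$ has ratio $1/2$, and $y(w)$ is found by linear programming. It remains to construct the plan.

Moving from the leaves to the root, define
\[
\pi_{a,n}=\sum_{m\succ n}g_m\big(1-\lambda+\mathbf 1[a_m=a]\big),\quad
a_n\in\arg\max_a(w_{a,n}-\pi_{a,n}),\quad
g_n=\max\{0,w_{a_n,n}-\pi_{a_n,n}\}.
\]
Then $w_{a,n}\le g_n+\pi_{a,n}$, so every $y\in Q$ satisfies
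\[
w\cdot y\le\sum_mg_m\Big(y_m+(1-\lambda)\sum_{n\prec m}y_n+\sum_{n\prec m}y_{a_m,n}\Big)\le2\sum_mg_m.
\]
Now move down from the root, and show $a_n$ at $n$ if $g_n>0$ and $a_n$ has not been shown above $n$. Let $S_n$ be the set of ads not shown above $n$, and let $R(n)$ be the welfare of this plan in $T_n$ with the count restarted at $n$. We prove, from the leaves up, that
\[
R(n)\ge\sum_{m\in T_n:\,a_m\in S_n}g_m.
\]
If nothing is shown at $n$, then $n$ adds nothing to the right-hand side, and the claim follows from the claim for the children. If $a=a_n$ is shown, let $G$ be the sum of $g_m$ over the $m\succ n$ with $a_m\in S_n\setminus\{a\}$. Then
\[
R(n)\ge w_{a,n}+\lambda G=g_n+\pi_{a,n}+\lambda G\ge g_n+\sum_{m\succ n:\,a_m=a}g_m+G,
\]
as required. At the root we obtain welfare at least $\sum_mg_m\ge\max_{y\in Y}w\cdot y$.
\end{proof}

\textbf{Economic mechanism}. An implementable range yields a maximal-in-distributional-range mechanism~\cite{DD}. The construction is that of Lavi and Swamy~\cite{LS}, based on the decomposition of Carr and Vempala~\cite{CV}. We give the proof because our outcomes have externalities. We use the following form of the ellipsoid method~\cite[Chapter~6]{GLS}. Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, emptiness can be decided in oracle-polynomial time.

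\begin{proposition}\label{pr:mech}
An implementable range with ratio $\rho$ yields a polynomial-time mechanism with ratio $\rho$ that is truthful in expectation, IR and WBB.
\end{proposition}

\begin{proof}
Let $y=y(\hat w)$. We first find a lottery with $\mathbb E[e(\theta)]=y$ exactly. Given a rational $d\in\mathbb R^{A\times N}$, run the algorithm on its positive part $d^+$. Delete from the resulting plan all pairs $(a,n)$ with $d_{a,n}\le0$. Deletion does not lower the attention of the other pairs, so we get a plan $\theta_d$ with
\[
d\cdot e(\theta_d)\ge d^+\cdot y(d^+)\ge d^+\cdot y\ge d\cdot y.
\]
Thus the polyhedron $\{d:d\cdot(y-e(\theta))\ge1\text{ for all plans }\theta\}$ is empty, and $d\mapsto\theta_d$ is a separation oracle for it. The ellipsoid method reports emptiness after generating polynomially many plans. The same run is valid for the system consisting of their inequalities alone, so that system is infeasible. Hence no hyperplane strictly separates $y$ from their attention vectors. So $y$ is a convex combination of these vectors, and a linear program finds the coefficients.

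Let $\hat w^{-a}$ be $\hat w$ with row $a$ set to zero, and charge the Clarke transfer
\[
t_a=\hat w^{-a}\cdot y(\hat w^{-a})-\hat w^{-a}\cdot y(\hat w).
\]
Let $w'$ consist of the true row of $a$ and the reported rows of the others. The expected utility of $a$ is $w'\cdot y(\hat w)$ minus a term independent of its report, so it is maximized by reporting truthfully. Optimality of $y(\hat w^{-a})$ gives $t_a\ge0$. Moreover, $\hat w^{-a}\cdot y(\hat w^{-a})\le\hat w\cdot y(\hat w)$ gives $t_a\le\hat r_a\mathbb E[VTR_a]$. The expected welfare under truthful reports is $w\cdot y(w)\ge\rho\cdot OPT$.
\end{proof}

The transfer can be collected as a price per visit, $t_a/\mathbb E[VTR_a]\le\hat r_a$, taken to be zero when $\mathbb E[VTR_a]=0$. Then IR and WBB hold in every realization.

Propositions~\ref{pr:half} and~\ref{pr:mech} give a mechanism with ratio $1/2$ for equal $\lambda_i$. For $f_D$ no lottery is needed: it is maximal in range~\cite{NR}, and the same transfers make it DSIC, IR and WBB. In particular, if all $\lambda_i$ are at most a fixed $\lambda<1$, then $f_D$ is a deterministic truthful approximation scheme on trees, with ratio $1-\lambda^{\overline m}$.

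\section{Arbitrary-Fatigue Case}

We now make no assumption on the $\lambda_i$. By Proposition~\ref{pr:mech}, it suffices to construct an implementable range with constant ratio.

\subsection{Relaxed Allocation Problem}

\textbf{Attention levels}. Given $\sigma>0$, round every positive $\Lambda_c$ down to the nearest number $\overline\Lambda_c$ of the form $\sigma4^k$ with $k\in\mathbb Z$. Set $\overline\Lambda_c=0$ if $\Lambda_c=0$. Let $\mu_1>\dots>\mu_L$ be the distinct positive rounded values, so $L\le|N|$. We call $1,\dots,L$ the \emph{levels}, and we let $B_j$ be the number of $c\in C$ with $\overline\Lambda_c=\mu_j$. By construction,
\begin{equation}\label{eq:levels}
\mu_i\ge4^{j-i}\mu_j\ \text{ for }i\le j,\qquad\quad \Lambda_c\ge\mu_j\ \text{ for }c<B_1+\dots+B_j.
\end{equation}
Let $\overline{SW}$ be the welfare computed with $\overline\Lambda$ in place of $\Lambda$, and let $\Sigma=\{\Lambda_c:c\in C,\ \Lambda_c>0\}$. A standard random shift bounds the loss.

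\begin{proposition}\label{pr:grid}
For every plan $\theta$ there is $\sigma\in\Sigma$ with $\overline{SW}(\theta)\ge\frac{3}{4\ln4}SW(\theta)$.
\end{proposition}

\begin{proof}
If $\log_4\sigma$ is uniform in $[0,1)$, then $\mathbb E[\overline\Lambda_c]=\Lambda_c\int_0^14^{-\tau}d\tau=\frac3{4\ln4}\Lambda_c$. So some $\sigma>0$ has the property. Multiply it by the minimum of $\Lambda_c/\overline\Lambda_c$ over the positive $\Lambda_c$. No rounded value decreases, and the new grid contains some $\Lambda_c$. It is therefore the grid of an element of $\Sigma$.
\end{proof}

\textbf{Repeated ads}. Fix $\sigma$. A \emph{relaxed plan} assigns an ad and a level to some of the nodes so that, along every path from the root:
\begin{itemize}
\item[(R1)] the levels are non-decreasing;
\item[(R2)] level $j$ is used at most $B_j$ times;
\item[(R3)] no ad is used twice with the same level.
\end{itemize}
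Ad $a$ at node $n$ with level $j$ contributes $\mu_jw_{a,n}$ to the \emph{value} of the relaxed plan. An ad may now occur up to $L$ times on one path. Nevertheless, the relaxation gains only a constant factor.

\begin{proposition}\label{pr:repeat}
From a relaxed plan of value $V$ one can compute in polynomial time a plan with welfare at least $\frac34V$.
\end{proposition}

\begin{proof}
Say that an assigned node $n$ has \emph{order} $k$ if its ad occurs exactly $k$ times on $[n_1,n]$. Let $\theta_k$ keep only the nodes of order $k$, and let $v_k$ be their contribution to $V$. Each ad has at most one $k$-th occurrence on a path, so $\theta_k$ is a plan.

Take a node $n$ of order $k$ and level $j$, and let $c=c(\theta_k,n)$. The plan $\theta_k$ shows $c+1$ distinct ads on $[n_1,n]$. In the relaxed plan, each of them occurs at least $k$ times on this segment. By (R1) and (R3), these occurrences have strictly increasing levels, all at most $j$. So the first occurrence of each of the $c+1$ ads has level at most $j-k+1$. By (R2),
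\[
c+1\le B_1+\dots+B_{j-k+1},
\]
and \eqref{eq:levels} gives $\Lambda_c\ge\mu_{j-k+1}\ge4^{k-1}\mu_j$. Summing over the nodes of order $k$ yields $SW(\theta_k)\ge4^{k-1}v_k$. Hence
\[
V=\sum_{k=1}^Lv_k\le\max_kSW(\theta_k)\sum_{k\ge1}4^{1-k}=\frac43\max_kSW(\theta_k).
\]
We return the best of $\theta_1,\dots,\theta_L$.
\end{proof}

\textbf{Mathematical programming formulation}. In a relaxed plan, the levels interact only through the nodes at which one ends and the next begins. We use one linear program for each node $u$ and level $j$. It has variables $s_n$ and $x_{a,n}\ge0$ for $n\in T_u$. One may read $s_n$ as the probability that level $j$, started at $u$, is still running at $n$. Let $s_n^\uparrow$ denote the variable $s$ of the parent of $n$, with $s_u^\uparrow=1$. The polytope $K_{u,j}$ is defined by the following constraints, for all $a\in A$ and all $n\preceq n'$ in $T_u$:
\begin{align}
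0\le s_n&\le s_n^\uparrow,\label{c:mono}\\
\textstyle\sum_{a'}x_{a',n}&\le s_n,\label{c:node}\\
\textstyle\sum_{m\in[n,n']}x_{a,m}&\le s_n,\label{c:ad}\\
\textstyle\sum_{m\in[n,n']}\sum_{a'}x_{a',m}&\le B_js_n.\label{c:cap}
\end{align}
Constraints~\eqref{c:ad} and~\eqref{c:cap} are imposed on every segment, including those that do not start at $u$. The rounding depends on this. Set $V_{L+1}(n)=0$ for all $n$ and, for $j=L,\dots,1$,
\begin{equation}\label{eq:V}
V_j(u)=\max_{(s,x)\in K_{u,j}}\ \frac9{50}\,\mu_j\sum_{n\in T_u}\sum_aw_{a,n}x_{a,n}+\sum_{n\in T_u}(s_n^\uparrow-s_n)\,V_{j+1}(n).
\end{equation}
The factor $9/50$ pays in advance for rounding the current level. It does not multiply the second sum.

\begin{proposition}\label{pr:relax}
Every plan $\theta$ satisfies $V_1(n_1)\ge\frac9{50}\overline{SW}(\theta)$.
\end{proposition}

\begin{proof}
Let $\ell(n)=j$ if $\overline\Lambda_{c(\theta,n)}=\mu_j$, and $\ell(n)=L+1$ if this value is zero. The function $\ell$ is non-decreasing along paths. Let $R(u)$ be the part of $\overline{SW}(\theta)$ collected in $T_u$. We show by downward induction on $j$ that $V_j(u)\ge\frac9{50}R(u)$ whenever $\ell(u)\ge j$. For $j=L+1$ both sides vanish.

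For $j\le L$, put $s_n=\mathbf 1[\ell(n)=j]$ and $x_{a,n}=s_n\mathbf 1[\theta(n)=a]$ on $T_u$. Constraints~\eqref{c:mono} and~\eqref{c:node} hold. If $s_n=0$, then $x$ vanishes on $T_n$, so \eqref{c:ad} and \eqref{c:cap} hold at $n$. If $s_n=1$, then \eqref{c:ad} holds because $\theta$ is a plan. In this case \eqref{c:cap} holds because the ads on a path have distinct counts, and only $B_j$ counts belong to level $j$.

The first term of \eqref{eq:V} is $9/50$ times the rounded welfare of the nodes with $\ell(n)=j$. The nodes with $s_n^\uparrow-s_n=1$ are the topmost nodes of $T_u$ with $\ell(n)>j$, and their subtrees partition the remaining nodes. The induction hypothesis applies to each of them.
\end{proof}

\subsection{Approximate Mechanism}

\textbf{Rounding within a level}. We first round a fractional assignment subject to a hard cap on each path, with no discounting. We select nodes by pivotal sampling~\cite{Sri}, in its online form~\cite{NSW}. We then damp each ad to about half of its fractional value, as in online contention resolution~\cite{Ala,EFGT}. The point to check is that the first step does not interfere with the second.

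\begin{proposition}\label{pr:cap}
Let $B\ge1$ be an integer, let $z\ge0$ be a rational vector indexed by $A\times T_u$, and write $z_n=\sum_az_{a,n}$. Suppose that, for all $a\in A$ and $n\in T_u$,
\[
z_n\le1,\qquad\sum_{m\in[u,n]}z_{a,m}\le1,\qquad\sum_{m\in[u,n]}z_m\le B.
\]
Given $w\ge0$, one can compute in deterministic polynomial time a plan on $T_u$ that uses only pairs with $z_{a,n}>0$, shows at most $B$ ads on each path, and has undiscounted value at least $0.495\,w\cdot z$.
\end{proposition}

\begin{proof}
We describe a random process that moves down from $u$, and then derandomize it.

\emph{Opening nodes.} Let $\zeta_n=\sum_{u\preceq m\prec n}z_m$, and let $\phi$ be its fractional part. Node $n$ receives a bit $b$, which is $0$ at $u$, and passes a common bit $b'$ to all its children. With a fresh coin, it is \emph{opened} with probability $o_b$, as follows.
\begin{itemize}
\item[(i)] If $\phi+z_n<1$, let $o_0=z_n/(1-\phi)$ and $o_1=0$. Set $b'=1$ exactly when $b=1$ or $n$ is opened.
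\item[(ii)] If $\phi+z_n\ge1$, let $o_0=1$ and $o_1=(\phi+z_n-1)/\phi$, with $o_1=0$ if $\phi=0$. Set $b'=1$ exactly when $b=1$ and $n$ is opened.
\end{itemize}
Both rules preserve the following invariant: $\Pr[b=1]=\phi$, and exactly $\lfloor\zeta_n\rfloor+b$ nodes above $n$ are open. It follows that at most $\lceil\zeta_n+z_n\rceil\le B$ nodes of $[u,n]$ are open, with probability one. In both cases, $o_0\ge o_1$ and $(1-\phi)o_0+\phi o_1=z_n$.

\emph{Choosing ads.} An ad is \emph{free} at $n$ if it has not been shown above $n$. At an open node we draw at most one candidate, independently of the past, choosing $a$ with a probability $\gamma_{a,n}$ defined below. We show the candidate if it is free. We maintain two properties for every ad $a$ and node $n$.
\begin{itemize}
\item[(a)] At each node $m$ above $n$, ad $a$ is shown with probability between $0.495z_{a,m}$ and $0.5z_{a,m}$.
\item[(b)] There are $p_0\ge p_1\ge0$ with $\Pr[a\text{ is free at }n,\ b=i]=p_i\Pr[b=i]$ for $i=0,1$.
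\end{itemize}
Both hold at $u$, with $p_0=p_1=1$. Suppose they hold at $n$. If $z_n=0$, the node is never opened and nothing changes, so assume $z_n>0$. By (a), ad $a$ is free with probability at least $1/2$. Let $\psi$ be the probability that $n$ is open and $a$ is free. By (b),
\[
\psi=(1-\phi)o_0p_0+\phi o_1p_1=z_n\Pr[a\text{ is free}]+\phi(1-\phi)(o_0-o_1)(p_0-p_1)\ge z_n/2.
\]
Also $\psi\le z_n$. Round $z_n/(2\psi)\in[1/2,1]$ down to a multiple $\beta$ of $1/200$, and set $\gamma_{a,n}=\beta z_{a,n}/z_n$. These probabilities sum to at most one over the ads. Ad $a$ is shown at $n$ with probability $z_{a,n}\beta\psi/z_n$, and $\frac12-\frac1{200}\le\beta\psi/z_n\le\frac12$. This proves (a) for the children of $n$.

For (b), write $\gamma=\gamma_{a,n}$, and let $p_0',p_1'$ be the values for the children. In case (i), $b'=0$ only if $b=0$ and $n$ stays closed, so $p_0'=p_0$. The value $p_1'$ is a weighted average of $p_1$ and $(1-\gamma)p_0$, so $p_1'\le p_0'$. In case (ii), we can take $p_1'=(1-\gamma)p_1$. The value $p_0'$ is a weighted average of $(1-\gamma)p_0$ and $p_1$, so again $p_1'\le p_0'$. Thus both properties hold throughout the tree, and the expected value is at least $0.495\,w\cdot z$.

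\emph{Derandomization.} For each ad, the bit and the indicator of being free evolve along any path as a four-state Markov chain. Its transition probabilities have polynomial length, because $\beta$ is rounded. We can therefore compute every $\psi$ exactly in polynomial time. By summing over ads and nodes, we can also compute the expected value of any subtree given its incoming bit and set of free ads. Visit the nodes from the top down. At each one, fix the outcome (closed, or open with a given candidate or none) that maximizes the conditional expectation among the outcomes of positive probability. The conditional expectation never decreases, and the resulting plan has all the stated properties.
\end{proof}

\textbf{Allocation function algorithm}. It remains to decide where each level ends. Thresholding the variables $s_n$ preserves the second sum in \eqref{eq:V} exactly. Within the region that survives, we use only the nodes at which $s_n$ is close to the threshold.

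\begin{proposition}\label{pr:round}
One can compute in deterministic polynomial time all the values $V_j(u)$ and a relaxed plan of value at least $V_1(n_1)$.
\end{proposition}

\begin{proof}
For $j=L,\dots,1$ and each $u$, we construct a relaxed plan on $T_u$ that uses only levels $j,\dots,L$ and has value at least $V_j(u)$. For $j=L+1$ the empty plan will do.

Let $(s,x)$ be an optimal vertex of $K_{u,j}$ for \eqref{eq:V}. For $U\in[0,1)$, define the \emph{window} and the \emph{frontier}
\[
W_U=\{n\in T_u:U<s_n\le3U\},\qquad F_U=\{n\in T_u:s_n\le U<s_n^\uparrow\}.
\]
Set $z^U_{a,n}=x_{a,n}/(3U)$ for $n\in W_U$, and $z^U_{a,n}=0$ otherwise. Note that $W_0$ is empty.

By \eqref{c:mono}, a path from $u$ meets $W_U$ in a segment, or not at all. The first node $n$ of this segment has $s_n\le3U$. Dividing \eqref{c:ad} and \eqref{c:cap} for this segment by $3U$, and doing the same with \eqref{c:node}, shows that $z^U$ satisfies the hypotheses of Proposition~\ref{pr:cap} with $B=B_j$. Apply that proposition and give level $j$ to the ads it places.

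Again by \eqref{c:mono}, the subtrees rooted at the nodes of $F_U$ are pairwise disjoint and do not meet $W_U$. On each such subtree $T_n$, use the relaxed plan already built for $(n,j+1)$. The union satisfies (R1)--(R3), and its value is at least
\[
H(U)=0.495\,\mu_j\,w\cdot z^U+\sum_{n\in F_U}V_{j+1}(n).
\]
A node $n$ lies in $F_U$ exactly for $U\in[s_n,s_n^\uparrow)$, and in $W_U$ exactly for $U\in[s_n/3,s_n)$. Hence, if $s_n>0$,
\[
\int_0^1z^U_{a,n}\,dU=x_{a,n}\int_{s_n/3}^{s_n}\frac{dU}{3U}=\frac{\ln3}{3}\,x_{a,n}.
\]
If $s_n=0$, both ends of this identity vanish by \eqref{c:node}. Since $0.495\cdot\frac{\ln3}3>0.181>\frac9{50}$, we obtain $\int_0^1H(U)\,dU\ge V_j(u)$.

The points $0$, $1$, $s_n/3$ and $s_n$ cut $[0,1)$ into $O(|N|)$ intervals, each closed on the left. On each interval the window and the frontier are constant, so $H$ is non-increasing. Therefore some left endpoint $U$ has $H(U)\ge V_j(u)$, and we use it.

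In total we solve at most $|N|^2$ linear programs. Their constraints do not involve $w$ or the values $V_{j+1}$, so the chosen vertices have polynomial encoding length. Unrolling \eqref{eq:V} shows that all the $V_j(u)$ have a common denominator, namely $50$ times the product of the denominators of these vertices, of the $\mu_j$ and of the entries of $w$. They are also at most $|N|^{L}\sum_{a,n}w_{a,n}$. All numbers thus have polynomial length.
\end{proof}

\textbf{Economic mechanism}. The recursion \eqref{eq:V} is an exact maximization over a set that does not depend on the reports. This gives our main result.

\begin{theorem}\label{thm:main}
For every explicitly given tree of paths and all public continuation probabilities $\lambda_i\in[0,1]$, there is a mechanism that is truthful in expectation, IR and WBB, runs in time polynomial in the input length, and has expected welfare at least
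\[
\frac{81}{800\ln4}\,OPT\ \ge\ \frac{OPT}{14}.
\]
\end{theorem}

\begin{proof}
For $\sigma\in\Sigma$, let $Y^\sigma_{u,L+1}=\{0\}$ and, for $j=L,\dots,1$,
\[
Y^\sigma_{u,j}=\Big\{\frac9{50}\,\mu_j\,x+\sum_{n\in T_u}(s_n^\uparrow-s_n)\,y^n\ :\ (s,x)\in K_{u,j},\ y^n\in Y^\sigma_{n,j+1}\Big\},
\]
where $x$ is extended by zero outside $T_u$. The coefficients $s_n^\uparrow-s_n$ are non-negative. By induction, the maximum of $w\cdot y$ over $Y^\sigma_{u,j}$ is therefore $V_j(u)$. A maximizer is obtained by substituting the optimal vertices from Proposition~\ref{pr:round}, and it has polynomial length by the same denominator argument. Define
\[
Y=\frac34\bigcup_{\sigma\in\Sigma}Y^\sigma_{n_1,1}.
\]
This set depends only on $A$, the tree and the $\lambda_i$, so it is a range.

Given $w\ge0$, try each of the at most $|N|$ values of $\sigma$ and keep one that maximizes $V_1(n_1)$. This gives $y(w)$, with $w\cdot y(w)=\frac34V_1(n_1)$. Propositions~\ref{pr:round} and~\ref{pr:repeat} produce a plan with at least this welfare, so $Y$ is implementable. Applying Propositions~\ref{pr:grid} and~\ref{pr:relax} to an optimal plan gives
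\[
w\cdot y(w)\ge\frac34\cdot\frac9{50}\cdot\frac3{4\ln4}\,OPT=\frac{81}{800\ln4}\,OPT,
\]
and $81/(800\ln4)>0.073>1/14$. Proposition~\ref{pr:mech} completes the proof.
\end{proof}

The proof never uses the product form of $w$. The theorem therefore remains true if the qualities are also private and each advertiser reports its whole row of $w$. In that case the transfers are charged directly, and IR holds in expectation.

\section{Conclusions and Future Works}

We showed that multi-path geo-location advertising admits a polynomial-time mechanism that is truthful in expectation and whose ratio is an absolute constant, whatever the tree and the fatigue. By Proposition~\ref{pr:hard}, the loss cannot be made arbitrarily small in general unless $\mathrm{P}=\mathrm{NP}$. We also obtained ratio $1/2$ for equal continuation probabilities, and a deterministic mechanism whose ratio does not depend on the number of paths.

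The best ratio achievable in polynomial time lies between $1/14$ and $19/20$, assuming $\mathrm{P}\ne\mathrm{NP}$, and we have not determined it. We also do not know whether a deterministic truthful mechanism can achieve a constant ratio under arbitrary fatigue. Finally, our results are theoretical. The randomized mechanisms use the ellipsoid method, and a faster construction of the lottery would be a useful step towards an experimental evaluation.

\end{document}
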